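# What Decomposition Saves: The Exact Growth Rate of Branch-and-Cut Trees on Independent Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Lagrangian relaxation splits a separable mixed-integer problem into subproblems, whereas one branch-and-cut tree for all of them is expected to multiply their difficulty. This expectation has been confirmed for particular constructions, but tree sizes do not simply multiply. The main contribution of this paper is a formula for the growth rate of the smallest tree on $N$ arbitrary independent subproblems, provided that each branching acts within one subproblem and node bounds are sums of subproblem bounds. The formula is a one-dimensional maximization of a sum of terms computed separately for each subproblem. For subproblems of bounded size, it gives the logarithm of the tree size within $O(N^{4/5}\ln^{6/5}N)$, uniformly in the costs and multipliers. When the branching inside each subproblem is prescribed and bounds are monotone, an index rule is optimal up to a factor linear in the total size of the subproblem trees. For replicated problems that retain their coupling constraints, the smallest tree is determined up to a constant factor over a linear range of targets, under uniqueness of the root multipliers and a feasibility condition.

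**Keywords** Branch-and-cut · Lagrangian relaxation · Decomposition · Direct product theorem · Mixed-integer programming

**Mathematics Subject Classification** 90C11 · 90C57 · 68Q25

## 1 Introduction

Many large mixed-integer problems consist of small subsystems joined by coupling constraints. Once these constraints are relaxed, the subsystems can be optimized one at a time, and the effort per evaluation of the dual function grows linearly with their number. Surrogate methods [1, 2] build on this property. Bragin et al. [1] close by proposing to exploit separability to overcome the difficulties of pure branch-and-cut, and the survey [3] presents an exponential reduction of complexity as a central benefit of decomposition. To quantify that reduction, one must know the size of the best tree that does not decompose.

Exponential lower bounds for branch-and-bound go back to Jeroslow [4] and Chvátal [5]. Many recent ones use independent copies of a small problem chosen for the purpose, such as the disjoint triangles of Basu et al. [6] and the blocks in [7, 8]. These arguments do not give the growth rate for arbitrary subproblems. The obstacle is that a node is pruned when a *sum* of bounds reaches a target, so an excess in one subproblem can replace work in another. This effect is absent from results on products of infeasible problems [9] and from direct product theorems for decision trees that must solve every copy [10]. For general binary programs, even crude approximation of the smallest tree size is hard [11].

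The closest work is the abstract branching model of Le Bodic and Nemhauser [12], continued in [13]. In this model, each variable improves the bound by two fixed amounts. When variables can be reused without limit, the growth rate is the smallest of their "ratios," which are analogous to Shannon's capacity for symbols of unequal cost [14]. With limited reuse, computing the smallest tree is #P-hard [12]. In the terms of the present paper, each subproblem of that model allows a single branching.

In this paper, the growth rate is determined in Sect. 2 for arbitrary subproblems with any number of branching choices. The assumptions are that branchings act within subproblems and that bounds add. Each leaf of a subproblem tree is given the weight $e^{-\theta\cdot\text{bound}}$, and the total weight is minimized separately for each subproblem. The product of these minima gives a lower bound for every $\theta\ge0$. The main result is that the best of these lower bounds is attained up to a subexponential factor, although different values of $\theta$ may call for incompatible branchings. Two further results concern a near-optimal index rule and problems that retain their coupling constraints.

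Several tools come from elsewhere. The weighting is related to [12, 14] and to Prover–Delayer games [15]. The upper bound uses exponential weights [16] in the manner of Blackwell's approachability [17]. The index rule is modeled on that of Gittins [18], and the difficulty caused by several actions per subproblem is familiar from Whittle's work on bandit superprocesses [19].

Section 3 presents three examples. They show that tree sizes need not multiply, that fixing the branching rule of each subproblem in advance can lose an exponential factor, and that the formula does not extend to all coupled problems.

## 2 The Growth Rate of Branch-and-Cut Trees

The model is introduced in Sect. 2.1, and the main theorem is proved in Sect. 2.2. The index rule is developed in Sect. 2.3. Coupling constraints are treated in Sect. 2.4.

### 2.1 Separable Problems and Branch-and-Cut

Consider the problem

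$$\min\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^N g_i(x_i)\le0,\quad x_i\in X_i,\tag{1}$$

where the $X_i$ are nonempty compact mixed-integer sets, and $f_i$ and $g_i$ are affine. For multipliers $\lambda\ge0$, the relaxed problem is

$$q(\lambda)=\sum_{i=1}^N\ \min_{x_i\in X_i}\{f_i(x_i)+\lambda^Tg_i(x_i)\}.\tag{2}$$

Until Sect. 2.4, $\lambda$ is fixed. Any collection of independent problems has the form (2).

A *state* $s$ of a subproblem records the branching decisions made in it. Let $z(s)$ be the optimal value under these decisions, and let $b(s)$ be the bound that the solver computes. Either may equal $+\infty$.

**Assumption 2.1** Subproblem $i$ has at most $Q$ states, including a root $o_i$ with $z(o_i)<\infty$. Each nonterminal state $s$ has one or more admissible *branchings*, which are pairs of states $(s',s'')$ with $z(s)=\min\{z(s'),z(s'')\}$. At most $d$ successive branchings are possible in a subproblem, where $d\ge1$. Finally, $-\infty<b(s)\le z(s)$, with $b(s)=z(s)$ at terminal states.

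For branching on at most $d$ binary variables, one can take the partial assignments as states, so that $Q=3^d$. The bound may use any cuts derived from the subproblem and its state. For pure integer subproblems, it may also use all Chvátal–Gomory cuts of a given rank derived from the constraints of several subproblems. Indeed, $\lfloor\alpha\rfloor+\lfloor\beta\rfloor\le\lfloor\alpha+\beta\rfloor$, so the closure of a product is the product of the closures. Component detection, symmetry handling and learning across nodes are outside the model.

A *node* is a vector of states $v=(s_1,\dots,s_N)$, with bound $b(v)=\sum_ib(s_i)$. It is split by applying an admissible branching to one of its states. A state is *feasible* if $z(s)<\infty$, and a node is feasible if all its states are.

Fix a target $\tau\le q(\lambda)$. Let $S$ be the smallest number of leaves of a tree with root $o=(o_1,\dots,o_N)$ in which every leaf satisfies $b(v)\ge\tau$. The choice $\tau=q(\lambda)$ corresponds to proving optimality. By comparison, solving the subproblems separately takes at most $N2^d$ leaves.

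### 2.2 The Product Formula

A *local tree* is a tree of branchings within one subproblem. For $\theta\ge0$, its *weight* is $\sum_re^{-\theta b(r)}$, summed over its leaves $r$. Leaves with $b(r)=\infty$ contribute zero, also when $\theta=0$. The least weight $Z_s(\theta)$ of a local tree rooted at $s$ satisfies

$$Z_s(\theta)=\min\Big\{e^{-\theta b(s)},\ \min_{(s',s'')}\big[Z_{s'}(\theta)+Z_{s''}(\theta)\big]\Big\}.\tag{3}$$

Define

$$\varphi(\theta):=\theta\tau+\sum_{i=1}^N\ln Z_{o_i}(\theta),\qquad\Phi:=\sup_{\theta\ge0}\varphi(\theta).\tag{4}$$

Evaluating $\varphi(\theta)$ takes one pass of the recursion (3) through each subproblem.

**Theorem 2.1** *Suppose that Assumption 2.1 holds, and let $H:=d+\ln(NQ)$. For every target $\tau\le q(\lambda)$,*

$$\Phi\ \le\ \ln S\ \le\ \Phi+16\,d\,H^{6/5}N^{4/5}.\tag{5}$$

The error does not depend on the costs, the multipliers or the target, and the subproblems may all differ. For binary subproblems with $Q=3^d$, it is $o(N)$ whenever $d=o(N^{1/11})$.

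The proof has three stages. The lower bound is obtained in Stage 1. In Stage 2, a potential is constructed, and nodes at which it is small are shown to be cheap to finish. In Stage 3, the remaining nodes are split with almost no increase in total potential.

**Stage 1.** For a node $v$, let $W_v(\theta):=e^{\theta\tau}\prod_iZ_{s_i}(\theta)$.

**Proposition 2.2** *For every $\theta\ge0$, $S\ge e^{\varphi(\theta)}$.*

*Proof* If $v$ is split into $v'$ and $v''$, then (3) gives

$$W_v\le W_{v'}+W_{v''}.\tag{6}$$

At a leaf, $W_v\le e^{\theta(\tau-b(v))}\le1$. Hence $e^{\varphi(\theta)}=W_o$ is at most the number of leaves. □

**Stage 2.** For a feasible state, let $\delta(s):=z(s)-b(s)$ and $u_s(\theta):=\theta z(s)+\ln Z_s(\theta)$. Then

$$0\le u_s(\theta)\le\min\{\theta\delta(s),\ d\ln2\}.\tag{7}$$

The first inequality holds because every local tree has a leaf $r$ with $b(r)\le z(r)=z(s)$. The second follows by considering the trivial tree and a *complete* tree, that is, one whose leaves are all terminal.

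Set

$$\varepsilon:=(H/N)^{1/5},\qquad\eta:=\varepsilon^2/H,\qquad L:=9H^2/\varepsilon^3.$$

Note that $H\ge d\ge1$ and $\varepsilon\ge1/N$. Assume for now that $\varepsilon\le1/4$.

A fee $\varepsilon$ is charged for branching in a subproblem, by defining $h_s(\theta):=\min\{\theta\delta(s),\,u_s(\theta)+\varepsilon\}$. By (7),

$$\min\{\theta\delta(s),\varepsilon\}\le h_s(\theta)\le\min\{\theta\delta(s),d\}.\tag{8}$$

For a feasible node $v$, let

$$\sigma_v:=\sum_iz(s_i)-\tau\ge0,\qquad F_v(\theta):=\sum_ih_{s_i}(\theta)-\theta\sigma_v,\qquad F_v^*:=\sup_{\theta\ge0}F_v(\theta).$$

Then $F_v(0)=0$. Since $\varphi(\theta)=\sum_iu_{o_i}(\theta)-\theta\sigma_o$, it also follows that $F_o^*\le\Phi+\varepsilon N$.

A node is called *large* if it is feasible and $F_v^*>L$.

**Proposition 2.3** *A node that is not large is the root of a tree with at most $2^{d(L/\varepsilon+1)}$ leaves, all with bounds at least $\tau$.*

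*Proof* If some state is infeasible, a complete tree at that state suffices.

Otherwise, order the gaps $\delta_i=\delta(s_i)$ decreasingly, and let $k\ge0$ be the least integer with $\sum_{i>k}\delta_i\le\sigma_v$. Branch completely in the first $k$ subproblems. This gives at most $2^{dk}$ leaves, each with bound at least $\sum_iz(s_i)-\sum_{i>k}\delta_i\ge\tau$.

If $k\ge1$, then $\sum_{i\ge k}\delta_i>\sigma_v$ and $\delta_k>0$. At $\theta=\varepsilon/\delta_k$, inequality (8) gives

$$L\ge F_v(\theta)\ge(k-1)\varepsilon+\theta\Big(\sum_{i\ge k}\delta_i-\sigma_v\Big)\ge(k-1)\varepsilon.$$

Hence $k\le L/\varepsilon+1$. □

The next proposition replaces the half-line of values of $\theta$ by a finite set whose size is bounded independently of the data.

**Proposition 2.4** *There is a finite set $\Gamma\subset[0,\infty)$ with $0\in\Gamma$ and $\ln|\Gamma|\le3H$, such that $\max_{\theta\in\Gamma}F_v(\theta)\ge F_v^*-1$ for every feasible node $v$.*

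*Proof* For a feasible state $s$ and a state $r$ of the same subproblem, let

$$e_{s,r}(\theta):=\min\{2^d,\ e^{-\theta(b(r)-z(s))}\}.$$

These functions are continuous and monotone. Since $e^{u_s}\le2^d$, the truncation does not affect the minimum over local trees. Thus $e^{u_s}$ is a minimum of sums of at most $2^d$ functions $e_{s,r}$. Let

$$A_s(\theta):=\min\{\theta\delta(s),d\}+2^d\sum_r|e_{s,r}(\theta)-e_{s,r}(0)|.$$

Because $u_s\ge0$, changes in $u_s$ are no larger than changes in $e^{u_s}$. Therefore

$$|h_s(\theta)-h_s(\theta')|\le A_s(\theta)-A_s(\theta')\quad\text{for }\theta'\le\theta.$$

The sum $A$ of all the $A_s$ is continuous and nondecreasing, with $A(0)=0$ and $A\le NQ(d+Q4^d)$. For each integer value taken by $A$, place in $\Gamma$ the least $\theta$ at which it is taken. Then $|\Gamma|\le3NQ^24^d\le e^{3H}$.

For every $\theta$, there is $\theta'\in\Gamma$ with $\theta'\le\theta$ and $A(\theta)-A(\theta')\le1$. Since $\sigma_v\ge0$, this implies $F_v(\theta')\ge F_v(\theta)-1$. □

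The potential of a feasible node is

$$\Psi_v:=\frac1\eta\ln\sum_{\theta\in\Gamma}e^{\eta F_v(\theta)},\qquad\text{so that}\qquad\max\{0,F_v^*-1\}\le\Psi_v\le F_v^*+\frac{3H}\eta.\tag{9}$$

**Stage 3.** The function $F_v$ need not be concave. It can have several distant near-maximizers, each favoring a different branching. The idea is to use a local tree that is optimal slightly above their *mean*, even though $F_v$ may be small there.

**Proposition 2.5** *At every large node $v$, some state has a nontrivial local tree such that the feasible nodes $v_r$ produced by its leaves $r$ satisfy*

$$\sum_re^{\Psi_{v_r}}\le e^{\Psi_v+8\varepsilon H}.\tag{10}$$

*Proof* Let $\theta$ be a random element of $\Gamma$ with distribution $\nu(\theta)=e^{\eta(F_v(\theta)-\Psi_v)}$.

*Step 1: Truncation of $\theta$.* Call a point *heavy* if its probability is at least $\varepsilon/|\Gamma|$. The other points have total probability less than $\varepsilon$. Let $t$ be the largest heavy point with $\Pr[\theta\ge t]\ge\varepsilon$. It exists because the smallest heavy point has this property. The heavy points above $t$ have total probability less than $\varepsilon$.

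Put $\hat\theta:=\min\{\theta,t\}$ and $a:=\mathbb E\hat\theta$. Then

$$\Pr[\hat\theta\ne\theta]\le2\varepsilon,\qquad a\ge\varepsilon t,\qquad\mathbb E\hat\theta^2\le ta\le a^2/\varepsilon.\tag{11}$$

The entropy of $\nu$ is at most $\ln|\Gamma|$, and $t$ is heavy. Hence

$$\mathbb E[-\ln\nu(\hat\theta)]\le\ln|\Gamma|+2\varepsilon\ln(|\Gamma|/\varepsilon)\le5.5H.$$

On $\Gamma$, $F_v=\Psi_v+\eta^{-1}\ln\nu$. Together with (9), this gives $\mathbb EF_v(\hat\theta)\ge F_v^*-7H/\eta$. Since $v$ is large, $\varepsilon F_v^*>9H/\eta$, and therefore

$$(1+\varepsilon)\,\mathbb EF_v(\hat\theta)>F_v^*.\tag{12}$$

*Step 2: Choice of the local tree.* Let $a':=(1+\varepsilon)a$. By (12), $F_v(a')<(1+\varepsilon)\mathbb EF_v(\hat\theta)$. The terms containing $\sigma_v$ are equal on the two sides. Thus some state $s$ of $v$ satisfies

$$h_s(a')<(1+\varepsilon)\,\mathbb Eh_s(\hat\theta)\le a'\delta(s),\tag{13}$$

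where the last inequality follows from (8). In particular, $a>0$ and $u_s(a')+\varepsilon=h_s(a')<a'\delta(s)$. A local tree attaining $Z_s(a')$ is therefore nontrivial, and this tree is chosen.

For its leaves, write $c_r:=b(r)-z(s)$, and let $\bar h:=\mathbb Eh_s(\theta)\ge0$. By (8) and (11), the middle term of (13) is at most $\bar h+3\varepsilon d$. Hence

$$\sum_re^{-a'c_r}=e^{u_s(a')}\le e^{\bar h+3\varepsilon H}.\tag{14}$$

*Step 3: Change of the potential.* For a feasible leaf $r$, inequality (8) and $z(r)\ge z(s)$ give

$$F_{v_r}(\theta)-F_v(\theta)=h_r(\theta)-\theta\big(z(r)-z(s)\big)-h_s(\theta)\le\min\{d,-\theta c_r\}-h_s(\theta).$$

Let $Y\le d$ be any random variable that dominates the right-hand side. Since $\eta d\le1$ and $e^y\le1+y+y^2$ for $y\le1$,

$$\Psi_{v_r}-\Psi_v\le\eta^{-1}\ln\mathbb Ee^{\eta Y}\le\mathbb EY+\eta\,\mathbb EY^2.\tag{15}$$

If $c_r\le0$, take $Y=\min\{d,\theta|c_r|\}-h_s(\theta)$. Then $|Y|\le d$, and (11) gives $\mathbb EY\le a|c_r|+2\varepsilon d-\bar h$. The right-hand side of (15) is at most $-a'c_r-\bar h+3\varepsilon H$.

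If $c_r>0$, let $x:=\min\{ac_r,H\}$ and take $Y=-x\hat\theta/a-h_s(\theta)$. Then $\mathbb EY=-x-\bar h$. By (11),

$$\eta\,\mathbb EY^2\le\eta\,(2H^2/\varepsilon+2d^2)\le3\varepsilon H.$$

Moreover, either $x=H$, or $x=ac_r\ge a'c_r-\varepsilon H$.

In both cases,

$$e^{\Psi_{v_r}-\Psi_v}\le e^{4\varepsilon H}\big(e^{-a'c_r-\bar h}+e^{-H}\big).$$

There are at most $2^d$ leaves, and $2^de^{-H}\le1/N\le\varepsilon H$. Summing over the leaves and using (14) bounds the total by $e^{7\varepsilon H}(1+\varepsilon H)$, which proves (10). □

**Proof of Theorem 2.1.** The lower bound is Proposition 2.2. For the upper bound, let

$$R:=dH^{6/5}N^{4/5}=\varepsilon HNd=dH^2/\varepsilon^4.$$

If $\varepsilon>1/4$, complete branching gives $\ln S\le Nd\le4R$. This suffices because $\Phi\ge\varphi(0)=0$.

Suppose that $\varepsilon\le1/4$. Starting from $o$, replace each large node by the nodes produced by the local tree of Proposition 2.5. Finish every other node by Proposition 2.3.

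By (10) and $\Psi\ge0$, generation $j$ contains at most $e^{\Psi_o+8\varepsilon Hj}$ large nodes. Each generation uses at least one branching, so large nodes occur only for $j<Nd$. Each large node produces at most $2^d$ nodes. Consequently,

$$\ln S\le\Psi_o+8\varepsilon HNd+\ln(Nd)+d(L/\varepsilon+2)\ln2.$$

The terms are bounded as follows:

- By (9), $\Psi_o\le\Phi+\varepsilon N+3H^2/\varepsilon^2\le\Phi+1.2R$.
- $8\varepsilon HNd=8R$.
- $(dL/\varepsilon)\ln2=9R\ln2\le6.3R$.
- $\ln(Nd)+2d\ln2\le3H\le0.1R$, because $R\ge256H$.

Their sum is less than $\Phi+16R$. □

**Corollary 2.6** *Take $N$ copies of a fixed subproblem satisfying Assumption 2.1, with root $o_1$, and let $\tau=Nz(o_1)$. Then*

$$\lim_{N\to\infty}\frac{\ln S}N=E:=\sup_{\theta\ge0}u_{o_1}(\theta),$$

*and $S\ge e^{NE}$ for every $N$. Moreover, $E=0$ if and only if some local tree has exactly one leaf with a finite bound, and that bound equals $z(o_1)$. In this case $S\le N2^d$. Growth is thus either at most linear or exponential.*

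*Proof* The first two claims follow from (5). If $E=0$, a tree attaining $Z_{o_1}(1)$ satisfies $\sum_re^{z(o_1)-b(r)}=1$. One term is at least 1, so that term equals 1 and the others vanish. Conversely, such a tree gives $u_{o_1}\equiv0$. Applying it to the copies in turn, always at the only leaf with a finite bound, uses at most $N2^d$ leaves. □

### 2.3 An Index Rule for Selecting Subproblems

When the branching inside each subproblem is prescribed, only the choice of subproblem remains, and a much sharper result holds. In this subsection, the states of each subproblem form a binary tree, and $b$ is nondecreasing along its paths.

For a nonterminal state $s$ with $b(s)<\infty$, let $\gamma(s)$ be the least $\theta\ge0$ at which some nontrivial local tree rooted at $s$ satisfies

$$\sum_re^{-\theta(b(r)-b(s))}\le1.\tag{16}$$

If there is no such $\theta$, and for all other states, put $\gamma(s)=\infty$. The *index* of $s$ is the largest value of $\gamma$ on the path from the root to $s$, including $s$.

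At each node with $b(v)<\tau$, the *index rule* branches on the state with the smallest index. Ties go to the subproblem with the smallest number. The chosen index is finite, because some state of such a node has $b(s)<z(s)$ and hence a finite $\gamma(s)$.

**Theorem 2.7** *Suppose that Assumption 2.1 holds, with prescribed subproblem trees and nondecreasing bounds. Let $K$ be the total number of nonterminal states. Then the index rule produces at most $1+Ke^\Phi\le1+KS$ leaves.*

*Proof* *Step 1.* Let $T_j^{\le\theta}$ and $T_j^{<\theta}$ be the local trees of subproblem $j$ that branch on exactly the states with index $\le\theta$ and $<\theta$, respectively. Both have weight $Z_{o_j}(\theta)$.

Indeed, the left-hand side of (16) is continuous and nonincreasing in $\theta$. Branching is therefore optimal in (3) when $\theta\ge\gamma(s)$. Stopping is optimal when $\theta<\gamma(s)$, and also when $\theta=\gamma(s)>0$. In the remaining case, $T_j^{<0}$ is trivial and has weight $1=Z_{o_j}(0)$.

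*Step 2.* Fix a state $s$ of subproblem $i$ with finite index $\theta$. Along any path of the global tree, the chosen pairs (index, subproblem number) are lexicographically nondecreasing. Thus, whenever $s$ is branched on, subproblem $j$ is at a leaf of $T_j^{\le\theta}$ if $j<i$, and at a leaf of $T_j^{<\theta}$ if $j>i$.

These nodes have distinct vectors of states, and each satisfies $e^{\theta(\tau-b(v))}\ge1$. Their number is therefore at most

$$e^{\theta\tau}e^{-\theta b(s)}\prod_{j\ne i}Z_{o_j}(\theta).$$

The state $s$ equals or descends from a leaf $r$ of $T_i^{<\theta}$, so $e^{-\theta b(s)}\le e^{-\theta b(r)}\le Z_{o_i}(\theta)$. Hence $s$ is branched on at most $e^\Phi$ times. Summing over the $K$ states and applying Proposition 2.2 completes the proof. □

To our knowledge, the following is the first approximation guarantee for the ratio rule of [12] when variables cannot be reused.

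**Corollary 2.8** *Suppose that branching on variable $j=1,\dots,n$ raises the bound by $l_j>0$ in one child and by $r_j\ge l_j$ in the other. Each variable can be used once on a path, and a gap of at most $\sum_jl_j$ must be closed. Branching in increasing order of the roots $x_j>1$ of $x^{-l_j}+x^{-r_j}=1$ gives at most $1+nS$ leaves.*

*Proof* Treat each variable as a subproblem. Its root has index $\ln x_j$, and $K=n$. □

### 2.4 Branch-and-Cut with the Coupling Constraints

When branch-and-cut is applied directly to (1), the multipliers are in effect reoptimized at every node.

**Assumption 2.2** Each state $s$ of subproblem $i$ has a polytope $P_s$ as its relaxation, with bound $b(s,\lambda)=\min_{P_s}(f_i+\lambda^Tg_i)$. The polytopes of children lie in that of their parent, and $\|g_i\|\le M$ on all of them, where $M>0$. Every state is feasible.

The last condition holds when variables with only one feasible value are fixed by propagation. For the knapsack subproblems of the generalized assignment problem in [1], it suffices to discard items that no longer fit.

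By linear programming duality, the bound at a node is now

$$B(v)=\sup_{\lambda\ge0}\sum_ib(s_i,\lambda).$$

Let $S^c$ be the smallest number of leaves needed to reach $B(v)\ge\tau$ at all leaves. Clearly $S^c\le S$ for every fixed $\lambda$ with $q(\lambda)\ge\tau$.

Let $D(\lambda):=\sum_ib(o_i,\lambda)$, and let $\lambda^\circ$ maximize $D$. Below, $b$, $z$, $W$ and $\varphi$ are taken at $\lambda^\circ$. Let $\rho$ be such that the values of $b$ and $z$ in each subproblem lie in an interval of length $\rho$.

**Proposition 2.9** *Suppose that Assumptions 2.1 and 2.2 hold, and that $D(\lambda)\le D(\lambda^\circ)-\mu\|\lambda-\lambda^\circ\|$ for some $\mu>0$ and all $\lambda\ge0$. Then, for every $\theta\ge0$,*

$$\ln S^c\ge\min\Big\{\varphi(\theta),\ \frac{\mu}{4M}e^{-\theta\rho}\Big\}.\tag{17}$$

*Proof* If at most $k$ states of $v$ differ from their roots, then $\sum_ib(s_i,\lambda)-D(\lambda)$ is $2Mk$-Lipschitz in $\lambda$. For $k\le\mu/(2M)$, the multipliers $\lambda^\circ$ therefore remain optimal, and $B(v)=b(v)$.

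Descend through the tree at random, choosing each child with probability proportional to its value of $W(\theta)$. By (6), a node $v$ is reached with probability at most $W_v/W_o$. For a leaf of depth at most $\mu/(2M)$, this is at most $e^{-\varphi(\theta)}$.

By (7), $e^{-\theta z(s)}\le Z_s(\theta)\le e^{-\theta b(s)}$. Each child is thus chosen with probability at most $1-p$, where $p=e^{-\theta\rho}/2$. A leaf of depth greater than $\mu/(2M)$ is reached with probability at most $e^{-p\mu/(2M)}$. Since the probabilities of the leaves sum to 1, (17) follows. □

If at most $\mu/(2M)$ subproblems admit any branching, the first part of this proof gives $S^c=S$. Theorem 2.1 then applies to (1) itself. Another case in which the bounds match is the *$n$-fold replica* of (1), where $n$ copies of every subproblem share the coupling constraints.

**Theorem 2.10** *Fix a problem (1) satisfying Assumptions 2.1 and 2.2. Suppose that $D$ has a unique maximizer $\lambda^\circ$ and that $q(\lambda^\circ)>D(\lambda^\circ)$. Let $\gamma$ be the least $\theta$ at which a nontrivial local tree at some root satisfies (16). Then $0<\gamma<\infty$, and there is $\kappa>0$ such that, for all $n$ and all $0<G\le\kappa n$, the $n$-fold replica with target $nD(\lambda^\circ)+G$ satisfies*

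$$e^{\gamma G}\le S^c\le e^{\gamma(G+\rho)}.\tag{18}$$

*Proof* Some root has a positive gap, so $\gamma<\infty$. Every nontrivial tree has at least two leaves with finite bounds, so $\gamma>0$. By continuity, a tree $T$ defining $\gamma$ satisfies (16) with equality. Each of its gains $b(r)-b(o_i)$ is then positive. Let $\delta_0$ be the smallest.

By minimality of $\gamma$, every root satisfies $Z_{o_i}(\gamma)=e^{-\gamma b(o_i)}$. Hence $\varphi(\gamma)=\gamma G$ for the replica. Since $D$ is polyhedral with a unique maximizer, Hoffman's bound [20] gives $\mu_0>0$ with $D(\lambda)\le D(\lambda^\circ)-\mu_0\|\lambda-\lambda^\circ\|$ for all $\lambda\ge0$. Set

$$\kappa:=\min\Big\{\delta_0,\ \frac{\mu_0e^{-\gamma\rho}}{4M\gamma}\Big\}.$$

Proposition 2.9 with $\mu=n\mu_0$ and $\theta=\gamma$ yields the lower bound.

For the upper bound, apply $T$ to successive copies of its subproblem until the total gain reaches $G$. Since $G\le n\delta_0$, there are enough copies. The weights $e^{-\gamma\cdot\text{gain}}$ of the leaves sum to 1, and each total gain is less than $G+\rho$. □

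For these problems, the best tree with $k<e^{\gamma\kappa n}$ leaves raises the root bound by $\gamma^{-1}\ln k+O(1)$. One decomposed solution of the relaxed problem at $\lambda^\circ$ raises it by $n\,(q(\lambda^\circ)-D(\lambda^\circ))$ with $O(n)$ nodes.

## 3 Examples

The three examples below are worked analytically. The first evaluates the formula, the second shows why the adaptive construction of Sect. 2.2 is needed, and the third marks a limit for coupled problems.

*Example 3.1* **Tree Sizes Do Not Multiply** Consider

$$\min\{2x_1+3x_2:\ 2x_1+2x_2\ge1,\ x\in\{0,1\}^2\}$$

with linear programming bounds. The root bound is 1 and the optimum is 2. The smallest tree has three leaves, with bounds $2$, $3$ and $\infty$. Recursion (3) gives

$$Z_{o_1}(\theta)=\min\{e^{-\theta},\,e^{-2\theta}+e^{-3\theta}\},\qquad u_{o_1}(\theta)=\min\{\theta,\,\ln(1+e^{-\theta})\}.$$

The maximum occurs at $e^\theta=(1+\sqrt5)/2$. By Corollary 2.6, the smallest tree for $N$ copies grows with base $1.618\ldots$, rather than 2 or 3.

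*Example 3.2* **Local Branching Rules Cannot Be Fixed in Advance** Any finite bound function on partial assignments that is nondecreasing under fixing is a linear programming bound. To see this, minimize the last coordinate over the convex hull of the points $(\text{center of }s,\ b(s))$. It is therefore enough to specify the bounds.

Let $\beta=1/(2n)$, and take $n$ subproblems of each of two kinds:

- The first kind has binary variables $x_0,x_1,x_2$. If $x_1$ and $x_2$ are both fixed, its bound is 1 when both are zero and $1+\beta$ otherwise. In all other states, its bound is 1 if $x_0$ is fixed and 0 if not.
- The second kind has one binary variable. Its bound is 0 at the root and $\beta/n$ in both children.

The target is the optimum $n+\beta$. Branch on $x_1$ and $x_2$ in successive subproblems of the first kind for as long as both are zero. After any other outcome, finish the remaining subproblems of that kind by branching on $x_0$. If all outcomes are zero, branch in all subproblems of the second kind. This tree has

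$$\sum_{k=1}^n3\cdot2^{n-k}+2^n<4\cdot2^n$$

leaves.

Now prescribe a tree for each subproblem, and let $p$ be the fraction of the first kind that do not start with $x_0$. At $\theta=\ln4$, these have $u\ge(1-\beta)\ln4$, while the others of the first kind have $u\ge\ln2$. Thus $\varphi(\ln4)\ge(n+pn-1)\ln2$. For large $\theta$, those starting with $x_0$ and those of the second kind all have $u\ge\ln2$, so $\varphi(\theta)\ge(2n-pn)\ln2$.

Averaging the two bounds and applying Proposition 2.2 shows that every interleaving of the prescribed trees has at least $2^{(3n-1)/2}$ leaves. Although the subproblems are independent, the best branching variable in one depends on the outcomes in the others.

*Example 3.3* **Reoptimized Multipliers Can Lower the Exponent** Minimize a free variable $t$ subject to two total loads being at most $t$. Each subproblem has one binary variable and nonnegative loads, and its root relaxation permits zero loads. After branching:

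- $n$ subproblems contribute $(4,0)$ or $(0,4)$;
- $4n$ subproblems contribute $(1,0)$ in both children;
- $4n$ subproblems contribute $(0,1)$ in both children.

Let $\tau=4n$. After branching in the first group, one load is at least $2n$, and $2n$ further branchings raise it to $4n$. Hence $S^c\le2^{3n}$.

Fixed multipliers with a finite dual value have the form $(p,1-p)$, where by symmetry $p\ge1/2$. At $\theta=(\ln2)/p$, the last two groups have $Z=1$, and the first has $Z\ge e^{-4\theta(1-p)}$. Thus $\varphi(\theta)\ge4n\ln2$, and $S\ge2^{4n}$ for all fixed multipliers. Minimizing $\Phi$ over $\lambda$ therefore does not give the exponent of every coupled problem.

## 4 Conclusions

The cost of solving independent subproblems of bounded size in one branch-and-cut tree has been determined up to a subexponential factor. Under Assumption 2.1, the best tree has $e^{\Phi+o(N)}$ leaves, whereas decomposition needs $O(N)$. The exponent is computed one subproblem at a time, even though a tree attaining it may have to coordinate branching decisions across subproblems. For prescribed subproblem trees with monotone bounds, an index rule is optimal up to a linear factor.

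Two questions remain open. The error term in (5) is informative only for very large $N$, and it is not known whether a logarithmic term suffices for subproblems of bounded size. For coupled problems, matching bounds were obtained only in the cases of Sect. 2.4, and Example 3.3 shows that a general formula must account for multipliers that change along the tree.
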